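# The Critical Compression Ratio Is $1-2/d$ for Dirichlet Process Location Mixtures with a Gamma Prior on the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Song (2021) accelerates Bayesian inference by replacing each cluster of data with copies of its centroid. For $N$ points and clusters of radius $\delta$, the KL error is $O(N\delta^2)$, provided that the log-likelihood is smooth in the data uniformly over the parameter. We determine how much compression is possible in a standard model without this uniformity: the Dirichlet process location mixture of spherical Gaussians, with a standard normal base measure and a gamma prior on the common precision. The data are i.i.d. from a finite mixture of the same form, in a fixed dimension $d\ge3$.

The critical compression ratio is exactly $1-2/d$. For clusterings of radius $O(N^{-1/d})$, the centroid posterior is consistent above this ratio. Below it, the posterior is inconsistent and its KL error is of order $N\ln N$, with an explicit constant. Moreover, below this ratio no choice of centroids or data points has vanishing KL error, whatever the weights. Above it, we construct a weighted subset with KL error $O(1/N)$.

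## 1 Introduction

Each step of a standard MCMC sampler evaluates the likelihood of the whole dataset. This cost can be reduced by running the sampler on a short weighted list of points. Song (2021) obtains such a list by clustering the data and weighting each centroid by the size of its cluster. With $c$ clusters, the cost is multiplied by the compression ratio $\rho=c/N$. Theorem 1 of that paper bounds the resulting Kullback–Leibler (KL) error by a constant times $N\delta^2$.

That theorem needs one smoothness constant for all parameter values, which excludes a Gaussian kernel whose variance may be arbitrarily small. One might expect the restriction to be technical, because both the prior and the exact posterior give very little mass to small variances. We show that the restriction is essential, and we find the exact limit on compression in one such model.

Earlier work on Bayesian coresets (Huggins et al., 2016) points towards much smaller summaries. The closest bounds we know are those of Campbell (2024). Under regularity conditions, he shows that importance-weighted coresets need size proportional to $N$, whereas his lower bound for arbitrary constructions is the parameter dimension. He also gives conditions under which optimized coresets of polylogarithmic size have bounded KL error. Sublinear coresets exist for the DP-means objective when its optimal number of centers is small (Bachem et al., 2015). The lower bounds of Munteanu et al. (2018) concern uniform approximation of a loss on worst-case data. We know of no earlier result that identifies the optimal coreset size for an i.i.d. sample as an explicit fraction of $N$.

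The obstruction here comes from ties. It is known that ties can drive a cross-validated bandwidth to zero (Silverman, 1986; Żychaluk and Patil, 2008) and can make a posterior improper (Fernández and Steel, 1999). In our setting every posterior is proper, and the issue is which bandwidths receive its mass. For the model and data described in the abstract, our contributions are the following.

- We prove a lower bound for all weighted sets of centroids or data points. If $\rho\le1-2/d-\varepsilon$, the KL error stays away from zero. If the weights also sum to $N$, the error is $\Omega(N\ln N)$.
- For every clustering of radius $O(N^{-1/d})$, we determine the KL error of Song's posterior up to $o(N\ln N)$. We also show that $1-2/d$ separates consistency from inconsistency.
- We construct a weighted subset with $\rho\le1-2/d+\varepsilon$ and KL error $O(1/N)$. Thus the threshold in the lower bound is optimal.

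Section 2 fixes notation, and Section 3 gives the construction and the theorems. Section 4 describes some consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation

The data are $X=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$. We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $[z]$ for the unit mass at $z$.

**Definition 1.** The parameter is $\theta=(G,\sigma)$, and the density of an observation is $f_\theta=\phi_\sigma*G$. Under the prior $\Pi$, independently,
$$G\sim \mathrm{DP}(\alpha H),\quad H=\mathcal N(0,I),\qquad \lambda:=\sigma^{-2}\sim\mathrm{Gamma}(\text{shape }a,\ \text{rate }b).$$

This is the spherical version of the prior studied by Shen et al. (2013).

**Definition 2.** A *summary* is a measure $\nu=\sum_{j=1}^c w_j[z_j]$, where $w_j>0$ and the $z_j$ are centroids of disjoint nonempty sets of data points. Its *total weight* is $W=\sum_jw_j$, and its *compression ratio* is $\rho=c/N$. We put
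$$L_\nu(\theta)=\prod_j f_\theta(z_j)^{w_j},\qquad Z_\nu(B)=\int_BL_\nu\,d\Pi,\qquad \Pi_\nu(B)=\frac{Z_\nu(B)}{Z_\nu},$$
where $Z_\nu$ is the integral over all $\theta$.

Singletons are allowed, so every weighted subset of the data is a summary. The *centroid posterior* of Song arises when the sets partition the data and the weights are their sizes. The *radius* $\delta$ of a partition is the largest distance from a point to its centroid. The subscript $X$ refers to the full data, and
$$\mathrm{KL}(\nu):=\mathrm{KL}(\Pi_X\Vert\Pi_\nu),\qquad \rho_*:=1-\frac2d,\qquad \Delta(\rho):=\frac d2(\rho_*-\rho).$$

"W.h.p." means with probability tending to one over $X$. All $o(\cdot)$ terms are uniform over the summaries in question. The positive constants $C,\kappa$ may change from line to line and depend on any fixed quantity, but not on $N$ or on the summary.

## 3 Methodology

We begin with an informal calculation that explains the threshold. Suppose that $G$ has an atom within distance $\sigma$ of each of the $c$ centroids, and that $\sigma$ is very small.

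The $N$ kernel factors contribute $\sigma^{-dN}$, and placing the atoms costs $\sigma^{dc}$ in prior probability. For clusters of bounded size, integrating over the mixture weights contributes about $N^{-N}$. The bandwidth prior contributes about $e^{-b/\sigma^2}$. At $\sigma=N^{-1/2}$, the product is
$$N^{d(N-c)/2-N}e^{O(N)}=N^{\Delta(\rho)N}e^{O(N)}.$$
Densities near the truth contribute only $e^{O(N)}$. The spiky densities should therefore dominate when $\Delta(\rho)>0$.

The proofs must also show that reducing the total weight cannot restore accuracy, and that intermediate bandwidths do not spoil the positive results when $\Delta(\rho)<0$.

### 3.1 Computational overhead

Evaluating $L_\nu$ takes $c$ evaluations of $f_\theta$ instead of $N$. By the theorems below, the supremum of the savings compatible with vanishing KL error is a factor of $d/(d-2)$.

### 3.2 A particular compression algorithm

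To attain the threshold, we thin small groups of nearby points while preserving their moments. Matching moments within cells is the idea of data squashing (DuMouchel et al., 1999). Turner et al. (2021) use Carathéodory's theorem to build coresets for density estimation. The essential feature here is that we stop just before a fraction $2/d$ of the data has been processed.

Fix $0<\varepsilon<2/d$. Let $r$ be the number of monomials in $d$ variables of degree less than $4d$, and let $\ell=\lceil4r/\varepsilon\rceil$.

**Algorithm 1** (input: $X$, $\varepsilon$ and a constant $A$).

1. Divide $\mathbb R^d$ into cubes of diameter $h=AN^{-1/d}$.
2. Choose $\lfloor(2/d-\varepsilon/2)N/\ell\rfloor$ disjoint groups of $\ell$ points, each contained in one cube.
3. Give the points of each group nonnegative weights, at most $r$ of them nonzero, that preserve the group's sum of every monomial of degree less than $4d$.
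4. Give all other points weight one.

Step 3 is possible by Carathéodory's theorem for cones. It preserves the total weight, because the constant monomial is included.

### 3.3 Theoretical results

**Assumption 1.** The model is that of Definition 1, with $d\ge3$ and $\alpha,a,b>0$ fixed.

**Assumption 2.** The $x_i$ are i.i.d. from a fixed finite mixture $f_0=\sum_lp_l\,\phi_{\sigma_0}(\cdot-\bar m_l)$, with $\sigma_0>0$, positive weights and distinct means.

The components may be arbitrarily tight and well separated.

**Theorem 1 (lower bound).** *Under Assumptions 1 and 2, for each $\varepsilon>0$ there is $\kappa>0$ such that w.h.p. every summary with $\rho\le\rho_*-\varepsilon$ satisfies the following.*

1. *$\mathrm{KL}(\nu)\ge\kappa$.*
2. *If $W=N$, then $\mathrm{KL}(\nu)\ge(\Delta(\rho)-o(1))\,N\ln N$.*

**Theorem 2 (the centroid posterior).** *Under Assumptions 1 and 2, fix $A,\varepsilon>0$. W.h.p. the centroid posterior of every partition with radius $\delta\le AN^{-1/d}$ satisfies the following.*

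1. *$\mathrm{KL}(\nu)=\big(\max\{\Delta(\rho),0\}+o(1)\big)\,N\ln N$.*
2. *If $\rho\le\rho_*-\varepsilon$, then $\Pi_\nu(\|f_\theta-f_0\|_1\ge2-\varepsilon)=1-o(1)$.*
3. *If $\rho\ge\rho_*+\varepsilon$, then $\Pi_\nu(\|f_\theta-f_0\|_1\le\varepsilon)=1-o(1)$ and $\mathrm{KL}(\nu)=o(N)$.*

For large enough $A$, such partitions exist w.h.p. with any prescribed limiting ratio in $(0,1)$. To obtain one, use a grid on a large ball, leave the remaining points as singletons, and split clusters as needed.

**Theorem 3 (matching construction).** *Under Assumptions 1 and 2, fix $0<\varepsilon<2/d$ and a sufficiently large $A$. W.h.p. Algorithm 1 returns a weighted subset with*
$$W=N,\qquad\rho\le\rho_*+\varepsilon,\qquad\mathrm{KL}(\nu)\le C/N.$$

## 4 Consequences

The statements in this section follow from the theorems and their proofs. We report no experiments.

**The bound $O(N\delta^2)$ does not extend to this model.** In Theorem 2 we have $N\delta^2=O(N^{1-2/d})$, while the error below the threshold is of order $N\ln N$. The critical ratio is $1/3$ for $d=3$ and $0.96$ for $d=50$. This does not contradict Song's theorem, whose smoothness assumption fails here.

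**Accuracy on the bulk of the exact posterior is not enough.** Run Algorithm 1 with $\lfloor(2/d+\varepsilon)N/\ell\rfloor$ groups, for a small $\varepsilon$. By (6) below, the log-likelihood error is $O(1/N)$ outside a set of exact posterior mass at most $e^{-N^\kappa}$. Nevertheless, Theorem 1 gives KL error $\Omega(N\ln N)$.

**Bootstrap resamples are affected.** A bootstrap resample of size $N$ is a summary with $W=N$ and $\rho\to1-1/e$ in probability. For $d\ge6$, its posterior therefore has KL error $\Omega(N\ln N)$.

## 5 Conclusion

Under Assumptions 1 and 2, the ratio $1-2/d$ is the threshold both for consistency of centroid posteriors of radius $O(N^{-1/d})$ and for vanishing KL error among all summaries.

The results concern fixed $d$ and the stated prior, and they do not cover arbitrary synthetic points. When $W$ is a fixed fraction below $N$, we prove only that the error is bounded away from zero. Above the threshold, we prove vanishing KL error for Algorithm 1, and make no such claim for the centroid posterior.

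## Appendix

Let $L_0=\prod_if_0(x_i)$. We often combine Markov's inequality with the identity
$$\mathbb E\,[g(X)/L_0]=\int g\qquad(g\ge0).\tag{1}$$
Throughout, $N$ is large and we work on the following event, which holds w.h.p.:
$$\max_i\|x_i\|\le\ln N,\qquad\sum_i\|x_i\|^2\le CN,\qquad e^{-CN}\le L_0\le e^{CN},\qquad Z_X\le NL_0.$$
By convexity, every summary then has $\max_j\|z_j\|\le\ln N$ and $\sum_j\|z_j\|^2\le CN$.

We use three standard facts about the Dirichlet process (Ghosal and van der Vaart, 2017, Chapter 4).

- Let the latent locations $m_1,m_2,\dots$ be i.i.d. from $G$. Then $\mathbb E_G\prod_{j\le n}(q*G)(y_j)=\mathbb E_m\prod_{j\le n}q(y_j-m_j)$ for $q\ge0$. Given $m_1,\dots,m_n$, the law of $G$ is $\mathrm{DP}(\alpha H+\sum_j[m_j])$.
- For $n\le N$, the number $K_n$ of distinct values among $m_1,\dots,m_n$ is a sum of independent Bernoulli variables with total mean at most $C\ln N$. Hence, for integers $k\ge1$,
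$$\mathbb P(K_n\ge k)\le(C\ln N/k)^k.\tag{2}$$
- We can write $G=\sum_l\pi_l[\xi_l]$, where the $\xi_l$ are i.i.d. from $H$ and independent of the weights, and $-\ln\sum_{l>J}\pi_l\sim\mathrm{Gamma}(J,\alpha)$.

Put
$$T=\int\|m\|^2\,dG,\qquad s_0=\frac1{6d},\qquad\Theta_N=\{\sigma>N^{-s_0},\ T\le N^{2s_0}\}.$$

We state seven lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 1.**

*(a) If $W=N$, then $Z_\nu\ge N^{-C}\prod_jf_0(z_j)^{w_j}$. In particular, $Z_X\ge N^{-C}L_0$.*

*(b) If $W\ge N/2$, then $Z_\nu\ge C^{-W}W^{\Delta(c/W)W}$.*

**Lemma 2.** *Fix $\theta$ and $x$. Put $f=f_\theta$, $f^+=\phi_{\sqrt2\sigma}*G$ and $\Lambda=\ln(2^{d/2}f^+(x)/f(x))$. Let $0<u\le1$.*

*(a) We have $e^{-\lambda(\|x\|^2+T)}\le(2\pi\sigma^2)^{d/2}f(x)\le1$ and $0\le\Lambda\le\lambda(\|x\|^2+T)$.*

*(b) On the ball $\|x'-x\|\le u\sigma$, we have $|\ln f(x')-\ln f(x)|\le2u(1+\Lambda)$.*

*(c) If $u\sqrt{1+\Lambda}\le1/32$, then on that ball $\ln f$ is within $2(16u\sqrt{1+\Lambda})^{4d}$ of a polynomial of degree less than $4d$.*

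*(d) For a centroid posterior of radius $\delta$, we have $L_\nu\le e^{\lambda N\delta^2/2}L_X$.*

Fix $A$ and put $h=AN^{-1/d}$. For $1\le n\le N$, let $\mathcal Y_n$ be the set of tuples $(y_1,\dots,y_n)$ of centroids of $n$ disjoint nonempty sets of data points, each of diameter at most $h$. The sets are ordered by their smallest index.

**Lemma 3.**

*(a) Let $\psi(y)\propto e^{-\|y\|}$ be a probability density. For every nonrandom $F\ge0$,*
$$\mathbb E\sum_{y\in\mathcal Y_n}F(y)\le C^N\int F\,\psi^{\otimes n}.$$

*(b) For each $\eta>0$ there is $\kappa_1>0$ such that the following holds w.h.p. For all $n$, all $y\in\mathcal Y_n$, and all $m_1,\dots,m_n$ with exactly $k\le n-\eta N$ distinct values,*
$$\sum_j\|y_j-m_j\|^2\ge\kappa_1Nk^{-2/d}.$$

Let $Q$ range over a grid of cubes of side $N^{-1/d}$, and let $N_Q$ count the data points within distance $h$ of $Q$. Call a summary *local with excess $M$* if
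$$\nu=\sum_{j\le n}[y_j]+\nu',$$
where $y\in\mathcal Y_n$, the measure $\nu'\ge0$ has mass $M=N-n$, and $\nu'(Q)\le N_Q$ for all $Q$.

**Lemma 4.** *Fix $A,A_1,\eta>0$. W.h.p. every local summary with excess $M$ satisfies*
$$Z_\nu(\sigma\le A_1N^{-1/d})\le N^{dM/2-N+2\eta N}+e^{-\kappa N(\ln N)^{1/d}}.$$
*If we also restrict to $\sigma\ge N^{-2/5}$, then $dM/2$ can be replaced by $2dM/5$.*

**Lemma 5.** *Fix $0<s<1/d$ and $B\ge1$. Let $e_\sigma$ be a nonrandom function with $0\le e_\sigma\le\min\{1,B/(N\sigma^d)\}$. W.h.p.,*
$$\int_{\sigma\le N^{-s}}\prod_i(f_\theta+e_\sigma f_\theta^+)(x_i)\,d\Pi\le L_0\,e^{-N^{ds}}.$$

**Lemma 6.** *Each of the following holds w.h.p.*

*(a) For a given nonrandom function $U\ge0$ of $(\sigma,\pi,\xi)$, which may depend on $N$, we have $\mathbb E_{\Pi_X}U\le N^C\,\mathbb E_\Pi U$.*

*(b) For fixed $\varepsilon>0$, we have $\Pi_X(\|f_\theta-f_0\|_1>\varepsilon)\le e^{-\kappa N}$.*

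*(c) We have $\Pi_X(\Theta_N^c)\le e^{-N^\kappa}$, and every summary with $W=N$ satisfies*
$$\mathrm{KL}(\nu)\le\sup_{\Theta_N}|\ln L_X-\ln L_\nu|+\ln(Z_\nu/Z_X)+1/N.$$

**Lemma 7.** *W.h.p. every summary with $W\le N$ satisfies*
$$1-W/N\le C\big(\mathrm{KL}(\nu)+\sqrt{\mathrm{KL}(\nu)}\big)+o(1).$$

### Proof of Theorem 1

Fix $0<s<1/d$ and let $B=\{\sigma>N^{-s}\}$. Lemma 5 with $e_\sigma=0$, together with Lemma 1(a), gives $\Pi_X(B)=1-o(1)$.

On $B$ we have $L_\nu\le N^{dsW}$. For $W\ge N/2$, Lemma 1(b) therefore gives
$$-\ln\Pi_\nu(B)\ge W\big(\Delta(c/W)\ln W-ds\ln N-C\big).\tag{3}$$
The data-processing inequality for the indicator of $B$ gives
$$\mathrm{KL}(\nu)\ge-\Pi_X(B)\ln\Pi_\nu(B)-\ln2.\tag{4}$$
Taking $W=N$ proves part 2, since $s$ is arbitrarily small.

For part 1, suppose first that $W\ge(1-\varepsilon/2)N$. Then $c/W\le\rho_*-\varepsilon/2$, so $\Delta(c/W)\ge d\varepsilon/4$. For $s\le\varepsilon/8$, inequalities (3) and (4) give $\mathrm{KL}(\nu)\to\infty$. If instead $W<(1-\varepsilon/2)N$, Lemma 7 gives $\mathrm{KL}(\nu)\ge\kappa$. ∎

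### Proof of Theorem 2

The clusters have diameter at most $2AN^{-1/d}$. With $2A$ in place of $A$, the summary is therefore local with excess $M=N-c$. Note that $dM/2-N=\Delta(\rho)N$. For any $A_1>0$, Lemma 2(d) gives
$$L_\nu\le e^{NA^2/(2A_1^2)}L_X\qquad\text{when }\sigma>A_1N^{-1/d}.\tag{5}$$

On $\Theta_N$ we have $\delta/\sigma\le AN^{-5s_0}$, and $1+\Lambda\le3N^{4s_0}$ at every data point. By Lemma 2(b), $|\ln L_X-\ln L_\nu|\le CN^{1-s_0}$ on $\Theta_N$. Lemma 6(c) now yields
$$\mathrm{KL}(\nu)\le\ln(Z_\nu/Z_X)+o(N).$$

*Part 1.* Lemma 4 and (5) give
$$\ln(Z_\nu/Z_X)\le(\max\{\Delta(\rho),0\}+2\eta)N\ln N+CN$$
for every fixed $\eta>0$. The matching lower bound follows from Theorem 1, applied with arbitrarily small $\varepsilon$, and from $\mathrm{KL}(\nu)\ge0$.

*Part 2.* Here $dM\ge2N$, so $2dM/5-N\le(\Delta(\rho)-1/5)N$. Take $A_1=1$ and $\eta=1/20$. Lemma 4 and (5) give
$$Z_\nu(\sigma\ge N^{-2/5})\le N^{(\Delta(\rho)-1/10)N}+C^N.$$
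Since $\Delta(\rho)\ge d\varepsilon/2$, comparison with Lemma 1(b) shows that $\Pi_\nu(\sigma<N^{-2/5})=1-o(1)$.

The measure $\Pi_\nu$ is an ordinary posterior for $N$ observations with ties. Given their latent locations, the expected $G$-mass outside those locations is $\alpha/(\alpha+N)$. Thus, with $\Pi_\nu$-probability $1-o(1)$, the density $f_\theta$ gives mass $1-o(1)$ to a union of $N$ balls of radius $N^{-3/8}$. This union has volume $O(N^{1-3d/8})=o(1)$, so its $f_0$-mass is $o(1)$. Hence $\|f_\theta-f_0\|_1=2-o(1)$.

*Part 3.* Since $\|\nabla\ln f_0(x)\|\le C(1+\|x\|)$, Lemma 1(a) gives $Z_\nu\ge e^{-o(N)}L_0$. Also $\Delta(\rho)\le-d\varepsilon/2$. For every fixed $A_1$, Lemma 4 with small $\eta$ therefore gives
$$Z_\nu(\sigma\le A_1N^{-1/d})\le e^{-N}L_0.$$
By (5) and Lemma 6(b),
$$Z_\nu\big(\sigma>A_1N^{-1/d},\ \|f_\theta-f_0\|_1>\varepsilon\big)\le e^{NA^2/(2A_1^2)-\kappa N}NL_0,$$
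where $\kappa$ does not depend on $A_1$. A large $A_1$ gives consistency.

Similarly, $\ln(Z_\nu/Z_X)\le NA^2/(2A_1^2)+1$. Since $A_1$ is arbitrary, $\mathrm{KL}(\nu)=o(N)$. ∎

### Proof of Theorem 3

*Size.* A sufficiently large fixed ball contains at least $0.9N$ points w.h.p. It meets at most $CN/A^d$ of the cubes, with $C$ independent of $A$. Forming groups leaves fewer than $\ell$ unused points in each cube. For large $A$ we can thus group at least $0.8N$ points, which is enough for Step 2.

Let $M$ be the number of points in the chosen groups. Then
$$c\le N-M+rM/\ell\le(\rho_*+\varepsilon)N,\qquad dM/2-N\le-d\varepsilon N/4.$$
The output is local with excess $M$, with the untouched points serving as the $y_j$.

*Error on $\Theta_N$.* Put $u=h/\sigma$. For one group, let
$$\chi=\sum_{i\in\text{group}}(w_i-1)\ln f(x_i),$$
and evaluate $\Lambda$ at a fixed member $x$ of the group. We have $\sum|w_i-1|\le2\ell$, and the coefficients $w_i-1$ annihilate polynomials of degree less than $4d$. Lemma 2 gives
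$$|\chi|\le4\ell u(1+\Lambda)\quad\text{if }u\le1,\qquad\quad|\chi|\le4\ell\big(16u\sqrt{1+\Lambda}\big)^{4d}\quad\text{if }u\sqrt{1+\Lambda}\le\tfrac1{32}.$$
On $\Theta_N$ we have $u\sqrt{1+\Lambda}\le CN^{-3s_0}=CN^{-1/(2d)}$. Summing over the groups gives
$$\sup_{\Theta_N}|\ln L_X-\ln L_\nu|\le C/N.\tag{6}$$

*A bound valid for every $G$.* We claim that $e^\chi\le1+Cu^{4d}e^\Lambda$ whenever $u$ is below a sufficiently small constant $u_0$.

If $\Lambda\le8d\ln(1/u)$, the second bound on $\chi$ applies. That bound is at most $1$ and at most $Cu^{4d}e^\Lambda$, which gives the claim. If $\Lambda>8d\ln(1/u)$, the first bound gives $\chi\le\Lambda/2$. Then $e^\chi\le e^{\Lambda/2}\le u^{4d}e^\Lambda$, and the claim holds again.

Put $A_1=A/u_0$. Multiplying over the groups and using the definition of $\Lambda$, we obtain
$$L_\nu(\theta)\le\prod_i(f_\theta+e_\sigma f_\theta^+)(x_i),\qquad e_\sigma=C(h/\sigma)^{4d},\qquad\text{for }\sigma>A_1N^{-1/d}.\tag{7}$$
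Set $e_\sigma=0$ for smaller $\sigma$. After decreasing $u_0$ if necessary, $e_\sigma$ satisfies the hypothesis of Lemma 5.

*Mass outside $\Theta_N$.* We split $\Theta_N^c$ into three regions. W.h.p. each contributes at most $L_0e^{-N^\kappa}$ to $Z_\nu$.

- For $\sigma\le A_1N^{-1/d}$, apply Lemma 4 with $\eta=\varepsilon/16$.
- For $A_1N^{-1/d}<\sigma\le N^{-s_0}$, apply (7) and Lemma 5.
- For $\sigma>N^{-s_0}$ and $T>N^{2s_0}$, we have $(1+e_\sigma)^N\le2$. Jensen's inequality gives $\mathbb E_\Pi e^{T/4}\le\int e^{\|m\|^2/4}dH<\infty$, so this region has prior mass at most $Ce^{-N^{2s_0}/4}$. Apply (7), (1) and Markov's inequality.

By (6) and Lemma 1(a), $Z_\nu/Z_X\le1+C/N$. Lemma 6(c) completes the proof. ∎

### Proof of Lemma 1

(a) Let $B_l$ be the ball of radius $N^{-2}$ around $\bar m_l$. Consider the parameters with
$$|\sigma-\sigma_0|\le N^{-2},\qquad 1-\tfrac1N\le G(B_l)/p_l\le1-\tfrac1{2N}\quad\text{for all }l.$$
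For these parameters, $\ln f_\theta\ge\ln f_0-3/N$ on $\|x\|\le\ln N$.

The Dirichlet parameters $\alpha H(B_l)$ are of order $N^{-2d}$, and the mass outside the balls lies in $[1/(2N),1/N]$. The density of $(G(B_l))_l$ is therefore at least $N^{-C}$ on this box, whose volume is also at least $N^{-C}$. So these parameters have prior mass at least $N^{-C}$, which proves (a).

(b) Take a grid of side $W^{-1/2}$. Let $Q_l$ be the cubes with $v_l:=\nu(Q_l)>0$; there are at most $c\le2W$ of them. The event $W\le\lambda\le2W$ has prior probability at least $C^{-W}$. On it, $f_\theta\ge C^{-1}W^{d/2}G(Q_l)$ throughout $Q_l$.

Put $\alpha_l=\alpha H(Q_l)\le1$. The Dirichlet moment formula gives
$$\mathbb E\prod_lG(Q_l)^{v_l}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+W)}\prod_l\frac{\Gamma(\alpha_l+v_l)}{\Gamma(\alpha_l)}\ge C^{-W}W^{-W}\prod_l\frac{\alpha_l}2.$$
Here we used $\Gamma\ge1/2$ on $(0,\infty)$ and $\Gamma(\alpha_l)\le1/\alpha_l$.

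If $z_j\in Q_l$, then $\alpha_l\ge C^{-1}W^{-d/2}e^{-\|z_j\|^2}$. The last product is thus at least $C^{-W}W^{-dc/2}$. Altogether, $Z_\nu\ge C^{-W}W^{dW/2-W-dc/2}$, as required. ∎

### Proof of Lemma 2

Draw $m$ from the law proportional to $\phi_\sigma(x-m)\,G(dm)$, and put $\zeta=(m-x)/\sigma$. Related bounds on such conditional laws appear in empirical Bayes theory (Jiang and Zhang, 2009). Direct calculation gives
$$\mathbb Ee^{\|\zeta\|^2/4}=e^\Lambda,\qquad\ln f(x+\sigma v)=\ln f(x)-\tfrac12\|v\|^2+\ln\mathbb Ee^{v\cdot\zeta}.\tag{8}$$

(a) The upper bound on $f$ is immediate, and the lower bound is Jensen's inequality. By (8), $\Lambda\ge0$. Finally, $e^\Lambda\le1/((2\pi\sigma^2)^{d/2}f(x))$.

(b) For $\|v\|\le u$ we have $|v\cdot\zeta|\le u(1+\|\zeta\|^2/4)$. Jensen's inequality then gives $|\ln\mathbb Ee^{v\cdot\zeta}|\le u(1+\Lambda)$. Now apply (8).

(c) Put $S=\sqrt{1+\Lambda}$. Then $\mathbb Ee^{\|\zeta\|/S}\le e\,\mathbb Ee^{\|\zeta\|^2/(4S^2)}\le e^2$. For a unit vector $v$ and complex $\omega$ with $|\omega|\le1/(16S)$, convexity gives
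$$|\mathbb Ee^{\omega v\cdot\zeta}-1|\le(e^2-1)/16<1/2.$$
So $\ln\mathbb Ee^{\omega v\cdot\zeta}$ is analytic and bounded by $1$ on this disc. By Cauchy's estimate, its $j$th Taylor coefficient is at most $(16S)^j$ in modulus. Summing over $j\ge4d$ proves (c) for the Taylor polynomial of $\ln f$ at $x$.

(d) By (8), the function $\ln f+\lambda\|\cdot\|^2/2$ is convex. Apply Jensen's inequality to it in each cluster. ∎

### Proof of Lemma 3

(a) Consider families of $n$ disjoint index sets that use $n+q$ indices in total. Such a family is specified by marking each index as unused, smallest in its set, or other, and assigning each of the $q$ other indices to a set. There are therefore at most $3^NN^q$ families.

Fix a family. In each set, change variables to the centroid $y_j$ and the differences from the first point. The Jacobian is one. When the diameter is at most $h\le1$, the density at the first point is at most $C\psi(y_j)$. Each other point contributes at most $C\|f_0\|_\infty h^d\le C/N$ after integration over its difference. The family thus contributes at most $C^NN^{-q}\int F\,\psi^{\otimes n}$. Summing over families and over $q$ proves (a).

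(b) Put $V=\kappa_1Nk^{-2/d}$, and suppose that $\sum_j\|y_j-m_j\|^2<V$. For each distinct value of $m_j$, choose the closest point assigned to it as a root. The squared distances of the other points from their roots then sum to less than $4V$.

There are at most $2^nk^{n-k}$ choices of roots and assignments. For each choice, the exponential Markov inequality bounds the $\psi^{\otimes n}$-probability of this event by
$$e^{4N}\Big(\|\psi\|_\infty\int e^{-N\|y\|^2/V}dy\Big)^{n-k}\le e^{4N}\big(C\kappa_1^{d/2}/k\big)^{n-k}.$$
For $\kappa_1<1$, part (a) and a union bound over $n,k$ give failure probability at most $C^N\kappa_1^{d\eta N/2}$, with $C$ independent of $\kappa_1$. This tends to zero for small $\kappa_1$. ∎

### Proof of Lemma 4

This proof and the next expand the marginal likelihood over latent partitions. Such an expansion is also used to prove consistency of exact posteriors in arXiv:2612.37389.

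Put $\tau=1/(N\sigma^d)$, so that $\tau\ge A_1^{-d}$.

*The factor from $\nu'$.* Each $N_Q$ is binomial with success probability at most $C/N$, and these probabilities sum to at most $C$. Hence $\mathbb E\sum_QN_Q^2\le CN$, and $\sum_QN_Q^2\le N\ln N$ w.h.p.

Let $v_Q=\nu'(Q)$ and $F_Q=\sup_Qf_\theta$. Since $\sigma$ is at most $A_1$ times the side of the grid,
$$\sum_QF_Q\le\sup_m\sum_Q\sup_{x\in Q}\phi_\sigma(x-m)\le C\sigma^{-d}.$$
For $M>0$, two applications of the weighted AM–GM inequality give
$$\prod_QF_Q^{v_Q}=\prod_Q(F_Q/v_Q)^{v_Q}\prod_Qv_Q^{v_Q}\le\Big(\frac{C\sigma^{-d}}M\Big)^M\Big(\frac{N\ln N}M\Big)^M\le\tau^Me^{CN\ln\ln N}.\tag{9}$$
The products run over cubes with $v_Q>0$, and we used $(N/M)^M\le e^N$. For $M=0$ the final bound is trivial.

*The factor from the $y_j$.* Let $V_k=\kappa_1Nk^{-2/d}$ for $k\le n-\eta N$, and $V_k=0$ otherwise. Define
$$g_{n,k}(y,\sigma)=\mathbb E_m\Big[\mathbf 1\{K_n=k\}\prod_j\phi_{\sqrt2\sigma}(y_j-m_j)\Big].$$
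We use the identity
$$\phi_\sigma(x)=2^{d/2}e^{-\lambda\|x\|^2/4}\phi_{\sqrt2\sigma}(x).\tag{10}$$
Together with Lemma 3(b), it gives
$$\mathbb E_G\prod_jf_\theta(y_j)\le C^N\sum_ke^{-\lambda V_k/4}g_{n,k}(y,\sigma).$$

The function $F_{n,k}(y)=\mathbb E_\sigma[e^{b\lambda/2}g_{n,k}(y,\sigma)]$ has Lebesgue integral $2^a\,\mathbb P(K_n=k)$. By Lemma 3(a), Markov's inequality and (2), w.h.p.
$$F_{n,k}(y)\le C^N\,\mathbb P(K_n=k)\le N^{-k}e^{CN\ln\ln N}$$
for all $n,k$ and all $y\in\mathcal Y_n$. Combining this with (9), for every interval $I\subseteq(0,A_1N^{-1/d}]$ we get
$$Z_\nu(\sigma\in I)\le e^{CN\ln\ln N}\max_k\sup_{\sigma\in I}\ \tau^Me^{-b\lambda/2}e^{-\lambda V_k/4}N^{-k}.\tag{11}$$

*Case $k>n-\eta N$.* The term being maximized is at most $\lambda^{dM/2}e^{-b\lambda/2}N^{-N+\eta N}$. We always have $\lambda^{dM/2}e^{-b\lambda/2}\le C^NN^{dM/2}$. If $\sigma\ge N^{-2/5}$, we also have $\lambda^{dM/2}\le N^{2dM/5}$. This gives the first term of the lemma in both versions.

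*Case $k\le n-\eta N$.* Here $\lambda V_k=\kappa_1N(\tau N/k)^{2/d}\ge\kappa_1N\tau^{2/d}$, so $\tau^M\le C^Ne^{\lambda V_k/8}$. The term being maximized is therefore at most
$$C^N\exp\{-\kappa N(N/k)^{2/d}-k\ln N\}.$$
If $k\le N/\sqrt{\ln N}$, then $(N/k)^{2/d}\ge(\ln N)^{1/d}$. Otherwise $k\ln N\ge N\sqrt{\ln N}$. In both cases the prefactor in (11) is absorbed, which gives the second term. ∎

### Proof of Lemma 5

Put $q_\sigma=\phi_\sigma+e_\sigma\phi_{\sqrt2\sigma}$ and $v=\min\{\sigma^{-d},N\}\ge N^{ds}$. After integration over $G$, the integrand is $\mathbb E_m\prod_iq_\sigma(x_i-m_i)$. We split this expectation according to whether $K_N\le\gamma v$, for a small constant $\gamma\le1/2$.

If $K_N\le\gamma v$, Lemma 3(b) with $y=X$ and $\eta=1/2$ gives
$$\sum_i\|x_i-m_i\|^2\ge\kappa_1\gamma^{-2/d}N\sigma^2.$$
Also $q_\sigma(x)\le Ce^{-\lambda\|x\|^2/8}\phi_{2\sigma}(x)$. For small $\gamma$, this part is thus at most $e^{-2N}\mathbb E_m\prod_i\phi_{2\sigma}(x_i-m_i)$. By (1), the expected ratio of this bound to $L_0$ is $e^{-2N}$.

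By (1) and (2), the expected ratio of the other part to $L_0$ is
$$(1+e_\sigma)^N\,\mathbb P(K_N>\gamma v)\le\exp\{Bv-\tfrac12\gamma ds\,v\ln N\}\le e^{-2N^{ds}}.$$
Integrate over $\sigma$ and apply Markov's inequality. ∎

### Proof of Lemma 6

(a) By (1), w.h.p. $\int UL_X\,d\Pi\le NL_0\,\mathbb E_\Pi U$. Divide by $Z_X$ and use Lemma 1(a).

(b) We use the stick-breaking sieve of Shen et al. (2013) and a standard testing argument. We may assume $\varepsilon<2$. Let $J=\lceil\gamma N/\ln N\rceil$, and define $\mathcal S$ by
$$N^{-1}\le\sigma\le e^N,\qquad\max_{l\le J}\|\xi_l\|\le N,\qquad\sum_{l>J}\pi_l\le\varepsilon/32.$$
The last condition fails with prior probability at most $(\alpha\ln(32/\varepsilon))^J/J!\le e^{-\gamma N/2}$. The other two also fail with exponentially small probability. By (a), $\Pi_X(\mathcal S^c)\le e^{-\kappa N}$.

Truncate $G$ to $J$ atoms and normalize. Round $\ln\sigma$, the locations and the weights to mesh $N^{-2}$, and normalize again. This gives an $L^1$ net of densities for $\mathcal S$, with radius $\varepsilon/4$ and size at most $e^{C\gamma N}$, where $C$ does not depend on $\gamma$.

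For a net density $g$, put $B_g=\{f_0>g\}$. Let $\mathcal E$ be the event that each $B_g$ has empirical frequency at least $\int_{B_g}f_0-\varepsilon/8$. By Hoeffding's inequality, $\mathcal E$ holds w.h.p. if $\gamma$ is small.

Suppose that $f_\theta$ lies in the sieve and $\|f_\theta-f_0\|_1>\varepsilon$. Its net density $g$ satisfies $\int_{B_g}(f_0-f_\theta)>\varepsilon/4$. Under $f_\theta$, the event $\mathcal E$ therefore has probability at most $e^{-N\varepsilon^2/32}$. Now (1), Markov's inequality and Lemma 1(a) prove (b).

(c) The bound on $\Pi_X(\Theta_N^c)$ follows from Lemmas 5 and 1(a), and from (a) with $U=e^{T/4}$. Next,
$$\mathrm{KL}(\nu)=\mathbb E_{\Pi_X}[\ln L_X-\ln L_\nu]+\ln(Z_\nu/Z_X).$$
When $W=N$, Lemma 2(a) gives $\ln L_X-\ln L_\nu\le N\lambda(\ln^2N+T)$. By (a), the square of this upper bound has $\Pi_X$-expectation at most $N^C$. By Cauchy–Schwarz, $\Theta_N^c$ contributes at most $1/N$ to the expectation. ∎

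### Proof of Lemma 7

Tilting a density by $e^{t\cdot x}$ changes its log-likelihood by a term linear in $t$ and a normalizing term proportional to the total weight. A second difference in $t$ isolates that weight. We carry out the tilt approximately, in a way that barely changes the prior.

*Step 1: a change of measure.* Let $\mathcal G$ be a gamma process with shape measure $\alpha H$. Its total mass is $\mathrm{Gamma}(\alpha,1)$ and is independent of its normalization $G$. Suppose that $g>0$ and $\int|\ln g|\,dH<\infty$. By Tsilevich et al. (2000, Theorem 3), the law of $g\mathcal G$ has density
$$\exp\Big\{-\alpha\int\ln g\,dH-\int(1/g-1)\,d\mathcal G\Big\}$$
with respect to the law of $\mathcal G$. Take $g(m)=e^{t\cdot m}$, for which $\int\ln g\,dH=0$. Integrating out the total mass gives, for $F\ge0$,
$$\mathbb EF(G)=\mathbb E\Big[F\Big(\frac{gG}{\int g\,dG}\Big)\Big(\int g\,dG\Big)^{-\alpha}\Big].$$

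Let $t=\pm N^{-1/2}(1,0,\dots,0)$ and $J=\lceil\sqrt N\rceil$. Obtain $G'$ from $G$ by shifting $\xi_1,\dots,\xi_J$ by $\sigma^2t$. Put
$$I_t=\int e^{t\cdot m}dG',\qquad\theta_t=(e^{t\cdot m}G'/I_t,\ \sigma).$$
Combining the preceding identity with the Gaussian shift formula gives
$$\mathbb E_\Pi F(\theta)=\mathbb E_\Pi[r_tF(\theta_t)],\qquad r_t=I_t^{-\alpha}\exp\Big\{-\sigma^2t\cdot\sum_{l\le J}\xi_l-\frac{J\sigma^4}{2N}\Big\}.\tag{12}$$

*Step 2: a set of large posterior mass.* Let $\Omega$ be the set on which
$$N^{-s_0}<\sigma\le C,\qquad T\le C,\qquad\|f_\theta-f_0\|_1\le\tfrac12,$$
$$\int e^{\|m\|^2/4}dG\le N^C,\qquad\sum_{l>J}\pi_l\le e^{-N^{1/3}},\qquad\Big\|\sum_{l\le J}\xi_l\Big\|\le N^{1/3}.$$
We claim that $\Pi_X(\Omega)\ge3/4$ w.h.p. for large $C$.

The conditions in the second line hold with posterior probability $1-o(1)$. This follows from Lemma 6(a), Markov's inequality, the formula $\mathbb E_\Pi\sum_{l>J}\pi_l=(\alpha/(1+\alpha))^J$ and the Gaussian tail bound. Lemma 6(b,c) handles the $L^1$ condition and the lower bound on $\sigma$. The upper bound on $\sigma$ follows because $L_X\le\sigma^{-dN}\le e^{-N}L_0$ when $\sigma>C$.

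It remains to bound $T$. By (10), (1) and Lemma 1(a), the latent locations satisfy $\sum_i\|x_i-m_i\|^2\le CN\sigma^2$ with posterior probability $1-o(1)$. When also $\sigma\le C$, this gives $\sum_i\|m_i\|^2\le CN$. The conditional mean of $T$ is then $(\alpha d+\sum_i\|m_i\|^2)/(\alpha+N)\le C$. Markov's inequality proves the claim.

*Step 3: the tilt on $\Omega$.* Put
$$\Psi(t)=\ln\int e^{t\cdot x}f_\theta(x)\,dx=\frac{\sigma^2}{2N}+\ln\int e^{t\cdot m}dG.$$
On $\Omega$, Jensen's inequality applied to a small power of $e^{\|m\|^2/4}$ gives $\int\|m\|^3e^{\|m\|}dG\le CN^{1/4}$. Since $T\le C$, Taylor expansion shows that $\Psi(t)=o(1)$ and that
$$v:=N\{\Psi(t)+\Psi(-t)\}$$
equals the variance of the first coordinate under $f_\theta$, up to $o(1)$. This variance is at most $C$. It is also bounded below, since otherwise $f_\theta$ would concentrate on a thin slab, contradicting $\|f_\theta-f_0\|_1\le1/2$. Thus $\kappa\le v\le C$.

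By Cauchy–Schwarz, the atoms with $l>J$ contribute at most $N^Ce^{-N^{1/3}/2}$ to $I_t$. Hence
$$\ln I_t=\Psi(t)+\sigma^2/(2N)+o(1/N),$$
and $r_t=1+o(1)$ on $\Omega$. Completing the square gives
$$I_tf_{\theta_t}(x)=e^{t\cdot x+\sigma^2/(2N)}\sum_{l\le J}\pi_l\phi_\sigma(x-\xi_l)+\sum_{l>J}\pi_le^{t\cdot\xi_l}\phi_\sigma(x-\xi_l).$$
For $\|x\|\le\ln N$, the terms with $l>J$ sum to at most $N^Ce^{-N^{1/3}}$, both here and in $f_\theta(x)$. Lemma 2(a) gives $f_\theta(x)\ge e^{-N^{1/4}}$. Therefore, uniformly on $\Omega$ and for such $x$,
$$\ln f_{\theta_t}(x)=\ln f_\theta(x)+t\cdot x-\Psi(t)+o(1/N).\tag{13}$$

*Step 4: the second difference.* Put $R_t=L_X(\theta_t)/L_X(\theta)$. By (12), for every $F\ge0$,
$$\mathbb E_{\Pi_X}[\mathbf 1_\Omega R_tF(\theta_t)]\le2\,\mathbb E_{\Pi_X}F.\tag{14}$$
Taking $F=1$ shows that $R_t,R_{-t}\le16$ on a set $\Omega'\subseteq\Omega$ of posterior mass at least $1/2$. By (13), $R_tR_{-t}=e^{-v+o(1)}$. Both ratios are thus at least $\kappa$ on $\Omega'$.

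Let $D=\ln(L_X/Z_X)-\ln(L_\nu/Z_\nu)$. Since $W\le N$, equation (13) gives, on $\Omega'$,
$$2D(\theta)-D(\theta_t)-D(\theta_{-t})=(1-W/N)\,v+o(1).$$
Integrate over $\Omega'$ and use (14) with $F=|D|$. This yields
$$1-W/N\le C\,\mathbb E_{\Pi_X}|D|+o(1).$$
Finally, $\mathbb E_{\Pi_X}\max\{-D,0\}$ is at most the total variation distance between the two posteriors. Pinsker's inequality gives $\mathbb E_{\Pi_X}|D|\le\mathrm{KL}(\nu)+\sqrt{2\,\mathrm{KL}(\nu)}$, which proves the lemma. ∎
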